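\documentclass[a4paper,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\XX}{\mathcal{X}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Sensitivity analysis in general metric spaces\\ beyond the Monte-Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
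Gamboa, Klein, Lagnoux and Moreno defined sensitivity indices for computer codes valued in a metric space and estimated them at rate $\sqrt N$ from $2N$ calls. With the same budget and the same moment assumption, we construct an estimator whose error is $o(N^{-1/2})$ for every code, and which satisfies a studentized central limit theorem whenever the index lies in $(0,1)$. If the code is $s$-H\"older on $[0,1]^p$ and the test functions, possibly discontinuous, satisfy a margin condition of order $\alpha$, the error is $O(N^{-1/2-s\alpha/p})$. The estimator adapts to $s,\alpha\in(0,1]$. We prove that no design improves this rate, either for the Cram\'er-von-Mises index or for an index built on balls in any metric space containing a segment. Finally, sequential sampling is necessary: over designs fixed in advance, the minimax rate for the Cram\'er-von-Mises index is $N^{-1/2-3s\alpha/(4p)}$.
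\end{abstract}

\section{Introduction}

Global sensitivity analysis measures how much of the variability of the output of a computer code is due to a given group of random inputs. Each run of the code may be expensive, so an estimation procedure is judged by the accuracy it reaches for a given number of calls.

For real outputs, the standard tool is the Sobol index \cite{Sobol}, often estimated by the Pick-Freeze method \cite{JKLNP}. The Cram\'er-von-Mises index \cite{GKL} takes the whole output distribution into account, and it has an analogue on manifolds \cite{FGM}. Gamboa, Klein, Lagnoux and Moreno \cite{GKLM} unified these constructions by means of test functions on a metric space. Their main result \cite[Theorem 2.4]{GKLM} is that a ratio of U-statistics, computed from $2N$ calls, is asymptotically Gaussian at rate $\sqrt N$.

These indices have since been applied to Wasserstein spaces \cite{FKL} and estimated by rank methods \cite{GGKL}, whose fluctuations in the Sobol and Cram\'er-von-Mises cases are described in \cite{CGP}. Efficiency bounds and efficient estimators based on i.i.d.\ observations are studied in \cite{KLRN,DH}. These limit theorems are all at rate $\sqrt N$. Control variates and importance sampling have been used to reduce the variance of estimators of sensitivity indices in \cite{Janon,DBM,VR}.

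Faster rates are classical for a single integral. Scrambled nets have error $o(N^{-1/2})$ for every square-integrable function \cite{Owen}. Subtracting an approximation of an $s$-smooth integrand on $[0,1]^p$ gives the optimal error $N^{-1/2-s/p}$, a result going back to Bakhvalov (see \cite{Novak}, and \cite{LPSZ} for a recent version). Central limit theorems at faster rates are proved in \cite{HZ} for grid sampling of sufficiently regular integrands, and by Portier and Segers \cite{PS} for a growing number of control variates. The latter work is the closest to our limit theorem. It assumes a Lindeberg condition on the normalized residual, which may fail even for the indicator function of an interval \cite[Example 2]{PS}. These results leave open the best rate for the indices of \cite{GKLM}. Such an index is a ratio of integrals in dimension larger than $p$, and in the main examples the integrands are discontinuous however smooth the code is.

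In this work, we first obtain an error $o(N^{-1/2})$ together with a studentized central limit theorem, under the moment assumption of \cite{GKLM} and with no regularity of the code or of the test functions. This gives asymptotically exact confidence intervals of length $o_{\P}(N^{-1/2})$. We then show that the same procedure has error $O(N^{-1/2-s\alpha/p})$ under H\"older and margin conditions, and that this rate is minimax over all designs. Last, we determine the slower minimax rate over non-sequential designs for the Cram\'er-von-Mises index. To our knowledge, these are the first minimax rates for Cram\'er-von-Mises or metric space indices of a deterministic code under a free choice of design.

Several ingredients are borrowed. Besides control variates, we use Jansen's formula \cite{Jansen}, random shifts \cite{CP} and defensive mixtures of sampling densities \cite{OZ}. The idea of running the code where a surrogate cannot decide the value of an indicator function comes from reliability analysis \cite{LX,BCGM}. Our lower bounds combine Bakhvalov's random bumps with Erd\H os' antichain argument \cite{Erdos}.

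Section \ref{sec:setting} presents the estimator, its central limit theorem and its rate. Section \ref{sec:appli} treats the usual families of test functions. Optimality is proved in Section \ref{sec:opt}, and Section \ref{sec:concl} concludes.

\section{General setting}\label{sec:setting}

\subsection{The general metric space sensitivity indices}

Let $(\XX,d)$ be a separable metric space, $E=[0,1]^p$ with $p\geq2$, and $f\colon E\to\XX$ a Borel map. The output is $Z=f(X)$, where $X$ is uniform on $E$. Independent inputs with known laws on standard Borel spaces reduce to this case, since each is a measurable function of a uniform variable. We fix a nonempty proper subset $\uu$ of $\{1,\dots,p\}$, with complement $\sim\!\uu$.

Let $m\geq0$ and let $T(a,z)=T_a(z)$ be a real Borel function on $\XX^m\times\XX$. Let $A$ be a vector of $m$ independent copies of $Z$, independent of $X$. The index of \cite{GKLM} is
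\[
S=S(f)=\frac{\E\big[(\E[T_A(Z)\mid A,X_\uu]-\E[T_A(Z)\mid A])^2\big]}{D},
\qquad D=\E\big[\Var(T_A(Z)\mid A)\big].
\]
We assume throughout that
\begin{equation}\label{H}
\E[T_A(Z)^4]<\infty\quad\text{and}\quad D>0.
\end{equation}
The first condition is equivalent to the square integrability of the four kernels in \cite[Theorem 2.4]{GKLM}. Indeed, one of them is the symmetrization of the nonnegative function $T^2$, and the Cauchy-Schwarz inequality controls the others.

Write the points of $\Omega=E^{m+2}$ as $y=(\xi,x,x')$ with $\xi\in E^m$. Put $x^\uu=(x_\uu,x'_{\sim\uu})$ and
\[
\pi_1y=(\xi,x),\qquad \pi_2y=(\xi,x^\uu),\qquad \pi_3y=(\xi,x').
\]
Each $\pi_i$ maps the uniform law on $\Omega$ to the uniform law on $E^{m+1}$. For a Borel map $g\colon E^{m+1}\to\XX^{m+1}$, define $H^g\colon\Omega\to\R^2$ by
\[
H^g(y)=\frac12\Big(\big[T(g(\pi_1y))-T(g(\pi_2y))\big]^2,\ \big[T(g(\pi_1y))-T(g(\pi_3y))\big]^2\Big).
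\]
We let $f$ act coordinatewise on $E^{m+1}$. A variance is half the mean squared difference of two independent copies, so
\[
\theta=(\theta_1,\theta_2):=\int_\Omega H^f=\big((1-S)D,\ D\big).
\]
Integrals are taken with respect to the Lebesgue measure. We write $|\cdot|$ for the maximum norm, and $d$ also denotes the maximum metric on $\XX^{m+1}$.

For $\vartheta\in\R^2$, let $\Psi(\vartheta)$ be the projection of $1-\vartheta_1/\vartheta_2$ onto $[0,1]$ if $\vartheta_2>0$, and $0$ otherwise. Treating the cases $|\vartheta-\theta|\leq D/2$ and $|\vartheta-\theta|>D/2$ separately, one gets
\begin{equation}\label{ratio}
|\Psi(\vartheta)-S|\leq 4|\vartheta-\theta|/D .
\end{equation}

\subsection{Estimation procedure via a surrogate}\label{ssec:est}

For $t>0$ and $w\in\XX^{m+1}$, let
\[
O_t(w)=\min\big(1,\ \sup\{|T(w')-T(w'')|:\ d(w,w')<t,\ d(w,w'')<t\}\big),
\]
and set $O_\infty=1$. The function $O_t$ is lower semicontinuous, hence Borel, and does not depend on the code. Take integers $n$ and $k\geq2$ with $(k+1)^p\leq n$. Put $J=\lceil(\log n)^2\rceil$ and $\mathcal T=\{\infty,2^{-1},\dots,2^{-(J-1)}\}$.

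\paragraph{Step 1: surrogate.}
Draw $\gamma$ uniformly in $(0,1)$ and cut each axis at the points $(i+\gamma)/k$, $0\leq i<k$. This divides $E$, and likewise $\Omega$, into boxes that we call cells. For each $l\leq m+1$ and each cell $Q$ of $E$, draw independently a uniform point $\zeta_{l,Q}$ in $Q$ and run the code there. For $v\in E^{m+1}$ with $v_l\in Q_l$, put
\[
\zeta(v)=(\zeta_{1,Q_1},\dots,\zeta_{m+1,Q_{m+1}}),\qquad g(v)=f(\zeta(v)).
\]

\paragraph{Step 2: sampling density.}
For $t\in\mathcal T$, let
\[
R_t(y)=\sum_{i=1}^3O_t(g(\pi_iy)),\qquad r_t=\int R_t,\qquad q_t=\frac{R_t}{r_t},\qquad \bar q=\frac1J\sum_{t\in\mathcal T}q_t,
\]
with $q_t=1$ if $r_t=0$. Draw $n$ independent pilot points with density $\bar q$, and compute at each of them
\[
e(y)=\max_{i\leq3}d\big(f(\pi_iy),g(\pi_iy)\big).
\]
Let $\hat t$ be the smallest element of $\mathcal T$ that is strictly larger than these $n$ values, and put $q=(1+\bar q+q_{\hat t})/3$.

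\paragraph{Step 3: correction.}
Draw independent points $y_1,\dots,y_n$ with density $q$. With $\Delta=H^f-H^g$, define
\[
Y_i=\frac{\Delta(y_i)}{q(y_i)},\qquad \hat\theta=\int H^g+\frac1n\sum_{i=1}^nY_i,\qquad \widehat S_n=\Psi(\hat\theta),
\]
\[
\hat\sigma_n=\frac{1}{\hat\theta_2}\,\sd_n\big(Y_{\cdot,1}-(1-\widehat S_n)Y_{\cdot,2}\big).
\]
Here $\sd_n$ is the empirical standard deviation, with normalization $1/n$, and $\hat\sigma_n=1$ if $\hat\theta_2\leq0$.

\medskip
The three steps use at most $(m+1)n+2(m+3)n=(3m+7)n$ calls. Hence the budget $2N$ of \cite{GKLM} allows $n=\lfloor2N/(3m+7)\rfloor$, which is of order $N$. We can now state the main theorem.

\begin{theorem}\label{th:clt}
Assume \eqref{H} and let $k=k_n\to\infty$.
\begin{enumerate}
\item[(i)] We have $n\,\E[(\widehat S_n-S)^2]\to0$, and $\hat\sigma_n\to0$ in probability.
\item[(ii)] Suppose that $0<S<1$ and that
\begin{equation}\label{L}
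k^2\,\E\Big[T_A(Z)^4\ind_{\{T_A(Z)^2>c\sqrt n/k\}}\Big]\longrightarrow0\quad\text{for every }c>0.
\end{equation}
Then $1/\hat\sigma_n=O_\P(k)$ and
\begin{equation}\label{clt}
\frac{\sqrt n}{\hat\sigma_n}\big(\widehat S_n-S\big)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,1).
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{L} only restricts the choice of $k$. If $T$ is bounded, it holds for $k=o(\sqrt n)$, which is automatic when $p\geq3$. If $T_A(Z)$ has a moment of order larger than $4$, it holds for $k=\lfloor\log n\rfloor$. Under \eqref{H} alone, it holds when $k$ grows slowly enough, namely when $k=o(n^{1/4})$ and $k^2\E[T_A(Z)^4\ind_{\{T_A(Z)^2>n^{1/4}\}}]\to0$.

The difficulty in \eqref{clt} is that the variance tends to zero and could do so too fast. The next lemma shows that the random shift prevents this.

\begin{lemma}\label{lem:shift}
Let $\lambda\in L^1(\Omega)$ be not almost everywhere constant. Let $\mathcal E_k(\gamma)$ be its $L^1$-distance to the functions that are constant on the cells. For every $\tau\in(0,1/2)$, there is $c_\tau>0$ such that $\P(\mathcal E_k(\gamma)<c_\tau/k)\leq2\tau$ for all large $k$.
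\end{lemma}

\begin{proof}
Put $\bar p=(m+2)p$. Consider two shifts with $\tau\leq|\gamma-\gamma'|\leq1-\tau$, and best approximations $\varphi$ and $\varphi'$ of $\lambda$ on the two grids. Call a cell of the first grid full if it is a cube of side $1/k$. If two full cells $Q$ and $Q'$ share a face, some cell of the second grid meets each of them in volume at least $(\tau/k)^{\bar p}$. Since $\varphi'$ is constant on that cell,
\[
|\varphi(Q)-\varphi(Q')|\leq(k/\tau)^{\bar p}\int_{Q\cup Q'}|\varphi-\varphi'|.
\]
Let $\Omega'$ be the union of the full cells. Changing one coordinate at a time and summing over adjacent pairs of full cells, we get
\begin{align*}
\iint_{\Omega'\times\Omega'}|\lambda(y)-\lambda(y')|\,dy\,dy'
&\leq2\mathcal E_k(\gamma)+k^{1-\bar p}\sum_{\{Q,Q'\}}|\varphi(Q)-\varphi(Q')|\\
&\leq\big(2+2\bar p\,\tau^{-\bar p}k\big)\big(\mathcal E_k(\gamma)+\mathcal E_k(\gamma')\big).
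\end{align*}
As $\Omega'$ contains $[1/k,1-1/k]^{\bar p}$, the left-hand side is bounded below by a positive constant for large $k$. So, for a suitable $c_\tau$, any two shifts with $\mathcal E_k<c_\tau/k$ are at distance less than $\tau$ in $\R/\mathbb Z$. The set of such shifts has measure at most $2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Let $\mathcal G$ be the $\sigma$-field generated by Steps 1 and 2, and let
\[
V_n=\E[|Y_1|^2]=\E\int|\Delta|^2/q .
\]
Given $\mathcal G$, the $Y_i$ are i.i.d.\ and $\hat\theta$ has mean $\theta$. Hence $n\E|\hat\theta-\theta|^2\leq2V_n$. By \eqref{ratio} and the definition of $\hat\sigma_n$,
\begin{equation}\label{risk}
n\,\E[(\widehat S_n-S)^2]\leq32V_n/D^2,\qquad \E\big[\hat\sigma_n^2\hat\theta_2^2\ind_{\{\hat\theta_2>0\}}\big]\leq4V_n .
\end{equation}

\emph{Proof of (i).} Let $v$ be uniform on $E^{m+1}$ and independent of Step 1. Each coordinate has its own family of points $\zeta_{l,Q}$, so $\zeta(v)$ is also uniform on $E^{m+1}$. Moreover $|v-\zeta(v)|\leq1/k$. For every continuous function $\varphi$ on $E^{m+1}$, we therefore have
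\[
\|T(f(v))-T(g(v))\|_4\leq2\|T\circ f-\varphi\|_4+\sup_{|v'-v''|\leq1/k}|\varphi(v')-\varphi(v'')|.
\]
Continuous functions are dense in $L^4$, so the left-hand side tends to $0$. The Cauchy-Schwarz inequality then gives $\E\int|\Delta|^2\to0$. Since $q\geq1/3$, we obtain $V_n\to0$. In particular $\hat\theta\to\theta$ in probability, and (i) follows from \eqref{risk}.

\emph{Proof of (ii).} Put $\rho=1-S$, $\lambda^g=H_1^g-\rho H_2^g$ and $W_i=Y_{i,1}-\rho Y_{i,2}$. Let $\mu_n$ and $s_n^2$ be the mean and the variance of $W_1$ given $\mathcal G$. Since $\int\lambda^f=0$,
\begin{equation}\label{lin}
\hat\theta_1-\rho\hat\theta_2=\frac1n\sum_{i=1}^n(W_i-\mu_n).
\end{equation}

We first check that $\lambda^f$ is not almost everywhere constant. Otherwise it vanishes almost everywhere. Fix $\xi$, $x_{\sim\uu}$ and $x'_{\sim\uu}$, and regard $(T(f(\pi_1y)),T(f(\pi_2y)))$ as a random vector depending on $x_\uu$. Replacing $x_\uu$ by $x'_\uu$ gives an independent copy, whose second coordinate is $T(f(\pi_3y))$. For almost all values of the fixed variables, continuity then yields
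\[
(z_1-z_2)^2=\rho\,(z_1-z_2')^2
\]
for all $z$ and $z'$ in the support of this vector. Taking $z'=z$ and using $\rho<1$, we find $z_1=z_2$ on the support. Thus $\theta_1=0$, which contradicts $S<1$.

The functions $\lambda^g$ and $q$ are constant on the cells of $\Omega$, and $\int q=1$. By the Cauchy-Schwarz inequality,
\[
s_n=\Big(\int\frac{(\lambda^f-\lambda^g-\mu_nq)^2}{q}\Big)^{1/2}\geq\int|\lambda^f-\lambda^g-\mu_nq|\geq\mathcal E_k(\gamma),
\]
where $\mathcal E_k$ refers to $\lambda^f$. Lemma \ref{lem:shift} gives $1/s_n=O_\P(k)$.

Next, let $M$ be the largest of the six numbers $|T(f(\pi_iy))|$ and $|T(g(\pi_iy))|$. Then $|\lambda^f-\lambda^g|\leq4M^2$. For a uniform $y$ independent of Step 1, each of these numbers has the law of $|T_A(Z)|$. Using $q\geq1/3$, we get for all $a>0$
\[
\E\big[W_1^2\ind_{\{|W_1|>a\}}\big]\leq48\,\E\big[M^4\ind_{\{M^2>a/12\}}\big]\leq288\,\E\big[T_A(Z)^4\ind_{\{T_A(Z)^2>a/12\}}\big].
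\]
So \eqref{L} implies
\begin{equation}\label{L2}
k^2\,\E\big[W_1^2\ind_{\{|W_1|>c\sqrt n/k\}}\big]\longrightarrow0\quad\text{for every }c>0,
\end{equation}
and this is the only use of \eqref{L}. Working on the events $\{s_n\geq c_\tau/k\}$, we deduce that for every $\varepsilon>0$,
\[
s_n^{-2}\,\E\big[W_1^2\ind_{\{|W_1|>\varepsilon s_n\sqrt n\}}\mid\mathcal G\big]\longrightarrow0\quad\text{in probability}.
\]
We have $\E[\mu_n^2]\leq4V_n\to0$ and $k\leq\sqrt n$, so $\mu_n=o_\P(s_n\sqrt n)$. The same Lindeberg condition therefore holds for $W_1-\mu_n$. Every subsequence has a further subsequence along which it holds almost surely for all $\varepsilon$. We apply conditionally on $\mathcal G$ the Lindeberg-Feller theorem and the weak law for the squares, which follows from the same condition by truncation. This gives
\[
\frac1{s_n\sqrt n}\sum_{i=1}^n(W_i-\mu_n)\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad \frac{\sd_n(W)}{s_n}\xrightarrow{\P}1 .
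\]
Since $0<S<1$, the projection in $\Psi$ is inactive with probability tending to one. On that event, $S-\widehat S_n$ is the quantity \eqref{lin} divided by $\hat\theta_2$, and
\[
|\hat\theta_2\hat\sigma_n-\sd_n(W)|\leq|\widehat S_n-S|\,\sd_n(Y_{\cdot,2})=o_\P(s_n).
\]
Hence $\hat\theta_2\hat\sigma_n/s_n\to1$ in probability, and Slutsky's lemma completes the proof.
\end{proof}

\subsection{Rates of convergence}

We now assume that $0\leq T\leq1$. Any bounded family reduces to this case by an affine change of $T$, which does not alter $S$. The \emph{margin function} is
\[
\omega(t)=\E[O_t(A,Z)].
\]
For indicator test functions, $\omega(t)$ is the probability that moving the outputs by less than $t$ can change the result of the test.

\begin{definition}
Let $s,\alpha\in(0,1]$ and $L\geq1$. The class $\mathcal C(s,\alpha,L)$ consists of the codes such that $D\geq1/L$ and, for all $x,x'\in E$ and $t>0$,
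\[
d(f(x),f(x'))\leq L|x-x'|^s,\qquad \omega(t)\leq Lt^\alpha .
\]
When $\XX$ is a Banach space, we also allow $s>1$. The first inequality is then replaced by the requirement that the H\"older norm of order $s$ of $f$ be at most $L$.
\end{definition}

\begin{theorem}\label{th:rate}
Assume that $0\leq T\leq1$.
\begin{enumerate}
\item[(i)] Run Steps 2 and 3 with any surrogate $g$ such that $\sup_vd(f(v),g(v))\leq\delta$, where $\delta\in[2^{-J},1/2)$ is deterministic and need not be known. For an absolute constant $C$,
\[
\E[(\widehat S_n-S)^2]\leq\frac{C\,\omega(4\delta)^2}{nD^2}.
\]
\item[(ii)] Let $s\leq1$ and use Step 1 with $k=\lfloor n^{1/p}\rfloor-1$. Then
\begin{equation}\label{rate}
\sup_{f\in\mathcal C(s,\alpha,L)}\E[(\widehat S_n-S)^2]^{1/2}\leq C(p,s,\alpha,L)\,n^{-1/2-s\alpha/p}.
\end{equation}
For each code in this class, $\hat\sigma_n=O_\P(n^{-s\alpha/p})$. If $0<S<1$, the conclusions of Theorem \ref{th:clt}(ii) hold, also for $p=2$.
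\item[(iii)] For $s>1$, the bound \eqref{rate} holds when $g$ is a piecewise polynomial interpolant of $f$.
\end{enumerate}
\end{theorem}

In particular, for $s=\alpha=1$, the normalization in \eqref{clt} has exact order $n^{1/2+1/p}$ in probability.

\begin{proof}
(i) The map $z\mapsto z^2/2$ is $1$-Lipschitz on $[-1,1]$. Hence, for $t\in\mathcal T$,
\begin{equation}\label{env}
|\Delta|\leq R_t=r_tq_t\quad\text{almost everywhere on }\{e<t\}.
\end{equation}
Let $t_*$ be the smallest element of $\mathcal T$ strictly larger than $\delta$. Then $\hat t\leq t_*\leq2\delta$ and $e<t_*$ everywhere. The ball of radius $t_*$ around $g(v)$ lies in the ball of radius $2t_*$ around $f(v)$, so
\[
r_{\hat t}\leq r_{t_*}\leq3\omega(4\delta).
\]
On $\{e<\hat t\}$, we use \eqref{env} with $t=\hat t$, together with $q\geq q_{\hat t}/3$. On the complement, we use \eqref{env} with $t=t_*$, together with $q_{t_*}\leq J\bar q$ and $q\geq\bar q/3$. We obtain
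\[
\int\frac{|\Delta|^2}{q}\leq3r_{\hat t}^2+3J^2r_{t_*}^2\int_{\{e\geq\hat t\}}\bar q .
\]
The expectation of the last integral is at most the probability that an additional pilot point has a value of $e$ strictly larger than those of the other $n$. By exchangeability, this is at most $1/(n+1)$. Thus
\[
V_n\leq27\Big(1+\frac{J^2}{n+1}\Big)\omega(4\delta)^2,
\]
and \eqref{risk} proves (i). The same inequalities show that $|Y_i|\leq9J\omega(4\delta)$ almost surely.

(ii) Step 1 allows $\delta=Lk^{-s}$, which lies in $[2^{-J},1/2)$ for $n\geq n_0(p,s,L)$. Smaller values of $n$ are absorbed in the constant. This gives \eqref{rate}, and \eqref{risk} gives the bound on $\hat\sigma_n$. Moreover $|W_1|\leq18J\omega(4\delta)\to0$, while $\sqrt n/k\geq1$. So the expectation in \eqref{L2} vanishes for large $n$.

(iii) Piecewise tensor-product interpolation of fixed degree at least $\lceil s\rceil-1$, on a regular grid of at most $n$ points, has uniform error $O(Ln^{-s/p})$. This follows from Taylor's formula, since the interpolation reproduces polynomials of that degree. Apply the interpolant to each coordinate and use (i).
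\end{proof}

\subsection{Comments}

These theorems do not contradict the efficiency bounds of \cite{KLRN,DH}. Those bounds concern i.i.d.\ observations of an unknown law, whereas we use the known law of the inputs to choose the design.

With the surrogate of Step 1, the integrals $\int H^g$ and $r_t$ are sums over at most $n^{m+2}$ cells and require no further call to the code. The U-statistics of \cite{GKLM} involve sums of the same order.

The oscillation $O_t$ need not be computed exactly. It can be replaced, in the procedure and in $\omega$, by any Borel upper bound with values in $[0,1]$ that is nondecreasing in $t$ and satisfies $O_t(w')\leq O_{2t}(w)$ for $d(w,w')<t$. No other property was used. For $T=\ind_{\{\phi\leq0\}}$ with $\phi$ a $K$-Lipschitz function, one may take $\ind_{\{|\phi|<Kt\}}$.

\section{Applications in classical frameworks}\label{sec:appli}

Theorem \ref{th:clt} covers the Sobol index, for which $m=0$ and $T(z)=z$, as soon as $\E[Z^4]<\infty$. For the following families, it applies to every code with $D>0$. We indicate the margin function needed in Theorem \ref{th:rate}.

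\paragraph{Cram\'er-von-Mises indices}
Let $\XX=\R$, $m=1$ and $T_a(z)=\ind_{\{z\leq a\}}$. Then $O_t(a,z)=\ind_{\{|z-a|<2t\}}$, so
\begin{equation}\label{omcvm}
\omega(t)=\P(|Z-A|<2t).
\end{equation}
If $Z$ has a square-integrable density, then $Z-A$ has a bounded density and one can take $\alpha=1$. By a union bound, the same holds for a vector output whose coordinates have square-integrable densities. The error is then $O(n^{-1/2-s/p})$, which is the optimal order for computing merely the mean of an $s$-H\"older function.

\paragraph{Balls}
Let $m=2$ and $T_a(z)=\ind_{\{d(a_1,z)\leq d(a_1,a_2)\}}$, as for the plume model of \cite{GKLM}. Then
\[
\omega(t)\leq\P\big(|d(A_1,Z)-d(A_1,A_2)|<4t\big).
\]
If $d(a,Z)$ has a density $\varphi_a$, this is at most $8t\,\E\|\varphi_{A_1}\|_2^2$. When the last expectation is finite, $\alpha=1$ whatever the dimension of $\XX$.

\paragraph{Lenses}
On the Stiefel manifold, the authors of \cite{GKLM} use the intersection of the two balls of radius $d(a_1,a_2)$ centered at $a_1$ and $a_2$. We call the resulting index, in any metric space, the \emph{lens index}. Here $T=\ind_{\{\phi\leq0\}}$, where
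\[
\phi(a_1,a_2,z)=\max\big(d(a_1,z),d(a_2,z)\big)-d(a_1,a_2)
\]
is $4$-Lipschitz. Suppose that the code takes its values in a \emph{segment}, that is, an isometric copy of an interval of positive length. On the segment, the lens is the interval with endpoints $a_1$ and $a_2$, and $|\phi|=\min_id(a_i,z)$. Hence
\begin{equation}\label{omlens}
\omega(t)\leq2\,\P(d(Z,A_1)<4t).
\end{equation}

\section{Optimality}\label{sec:opt}

A \emph{procedure with $N$ calls} chooses $N$ points of $E$ one after another and then returns an estimate $\widetilde S_N$. Each choice, and the estimate, is a measurable function of an auxiliary random variable and of the outputs already obtained. The design is \emph{fixed} if the points depend only on the auxiliary variable. Pick-Freeze, i.i.d.\ and randomized quasi Monte-Carlo designs are fixed in this sense.

\begin{theorem}\label{th:lower}
Consider the Cram\'er-von-Mises index on $\R$, or the lens index on any separable metric space containing a segment.
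\begin{enumerate}
\item[(i)] Let $s,\alpha\in(0,1]$, or let $s>1$ and $\alpha=1$ with $\XX$ a Banach space. There is $c>0$ such that, for all large $L$ and $N$, every procedure with $N$ calls satisfies
\[
\sup_{f\in\mathcal C(s,\alpha,L)}\P\big(|\widetilde S_N-S(f)|>cN^{-1/2-s\alpha/p}\big)\geq\frac12 .
\]
\item[(ii)] For every sequence of procedures with $N$ calls and every positive sequence $a_N\to0$, there is a Borel code $f$ satisfying \eqref{H} such that
\[
\limsup_{N\to\infty}\P\big(|\widetilde S_N-S(f)|>a_NN^{-1/2}\big)\geq\frac12 .
\]
\end{enumerate}
\end{theorem}

Thus the exponent in \eqref{rate} is optimal in these cases, and the $o(n^{-1/2})$ of Theorem \ref{th:clt} cannot be replaced by a faster rate common to all codes. Fixed designs are strictly slower.

\begin{theorem}\label{th:fixed}
Consider the Cram\'er-von-Mises index on $\R$. Let $s,\alpha\in(0,1]$ and let $L$ be large enough. There are $c,C>0$ such that, for all large $N$,
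\[
cN^{-\frac12-\frac{3s\alpha}{4p}}\leq\inf\ \sup_{f\in\mathcal C(s,\alpha,L)}\E\big[(\widetilde S_N-S(f))^2\big]^{1/2}\leq CN^{-\frac12-\frac{3s\alpha}{4p}},
\]
where the infimum is over all procedures with $N$ calls and a fixed design.
\end{theorem}

\subsection{A family of perturbed codes}

It suffices to construct real codes with values in $[0,2]$. For the lens index, we multiply them by a fixed constant and map them into the segment, chosen straight when $s>1$. By \eqref{omcvm} and \eqref{omlens}, a real code $\varphi$ then satisfies the margin condition for large $L$ as soon as
\begin{equation}\label{margin}
\P(|\varphi(X)-\varphi(X')|<t)\leq Ct^\alpha\qquad(0<t\leq1),
\end{equation}
where $X'$ is an independent copy of $X$.

Set $\nu=0$ for the Cram\'er-von-Mises index and $\nu=1$ for the lens index. Suppose that $\varphi(X)$ has no atom, and let $U(x)=\P(\varphi(X)\leq\varphi(x))$. The probability that $T_A$ takes different values at $\varphi(x)$ and $\varphi(x')$ is $(1+\nu)(t-\nu t^2)$, where $t=|U(x)-U(x')|$. Since $U(X)$ is uniform, we get $D=1/6$ and
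\begin{equation}\label{K}
1-S(\varphi)=3(1+\nu)K(\varphi),\qquad K(\varphi)=\E\big[|U(X)-U(X^\uu)|-\nu(U(X)-U(X^\uu))^2\big].
\end{equation}
In particular, $S$ is invariant under strictly increasing transformations of the output.

We may assume that $1\in\uu$ and $2\notin\uu$. Fix a smooth function $\kappa\colon[0,1]\to[0,1/2]$ equal to $0$ on $[0,1/3]$ and to $1/2$ on $[2/3,1]$. Put
\[
\ell(x)=x_2+\kappa(x_1),\qquad B=[0,1/3]\times[0.6,0.9]\times[0,1]^{p-2}.
\]
Let $b\colon\R^p\to[0,1]$ be a nonzero continuous function vanishing outside $(-1/2,1/2)^p$. Consider at most countably many axis-parallel cubes $Q_j\subset B$ with disjoint interiors, centers $c_j$ and sides $h_j$. For $\eta>0$ and bits $\beta_j\in\{0,1\}$, define
\[
\ell_\beta=\ell+\eta\sum_j\beta_jb_j,\qquad b_j(x)=b\big((x-c_j)/h_j\big).
\]
The index is a nonlinear function of the bits. The key fact is that every bit moves it in the same direction, by an amount that we can bound below.

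\begin{lemma}\label{lem:mono}
There are $\eta_0\in(0,1/10]$ and $c_0>0$, depending only on $b$, with the following property. If $\eta\leq\eta_0$ and no $\ell_\beta(X)$ has an atom, then changing $\beta_j$ from $0$ to $1$ decreases $S(\ell_\beta)$ by at least $c_0\eta h_j^p$, whatever the other bits.
\end{lemma}

\begin{proof}
Let $\varphi$ and $\varphi'=\varphi+\eta b_j$ be the codes before and after the change. Let $U$ and $U'$ be the associated functions, and put $G=U'-U$. Define
\[
w(x)=\E\big[\sgn(\varphi(X)-\varphi(X^\uu))-2\nu(U(X)-U(X^\uu))\ \big|\ X=x\big].
\]
The convexity of the absolute value and the exchangeability of $(X,X^\uu)$ give
\begin{equation}\label{convex}
K(\varphi')-K(\varphi)\geq2\int wG-4\int G^2 .
\end{equation}
Let $I=\{(x,\tilde x):\varphi(x)<\varphi(\tilde x),\ \varphi'(x)>\varphi'(\tilde x)\}$ be the set of pairs whose order is reversed. Ties have measure zero, so $G(x)=\int(\ind_I(x,\tilde x)-\ind_I(\tilde x,x))\,d\tilde x$ and
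\[
\int wG=\iint_I\big(w(x)-w(\tilde x)\big)\,dx\,d\tilde x .
\]
If $(x,\tilde x)\in I$, then $\varphi(x)<\varphi(\tilde x)<\varphi'(x)$. Hence $x\in Q_j$, $\varphi(x)=\ell(x)$ and $|\ell(\tilde x)-\ell(x)|\leq\eta$. The distribution function $F_0$ of $\ell(X)$ is $1$-Lipschitz, so $I$ has measure at most $2\eta h_j^p$. Both $U$ and $U'$ are within $\eta$ of $F_0\circ\ell$. Therefore $|G|\leq2\eta$ and $\int G^2\leq8\eta^2h_j^p$.

Given $X=x$, the variable $\ell(X^\uu)$ is uniform on $[\kappa(x_1),\kappa(x_1)+1]$. If $\ell(x)\in[1/2,1]$, it follows that
\[
w(x)=2\ell(x)-1-2\nu F_0(\ell(x))-2\Gamma(\kappa(x_1))+O(\eta),\qquad \Gamma(a)=a-\nu\int_0^1F_0(z+a)\,dz,
\]
with an absolute implied constant. For $a\in[0,1/2]$, the regions $x_1\leq1/3$ and $x_1\geq2/3$ give respectively $F_0(a)\geq a/3$ and $1-F_0(1+a)\geq(1/2-a)/3$. Thus
\[
\Gamma'(a)=1-\nu\big(F_0(1+a)-F_0(a)\big)\geq1/6 .
\]
On $I$, both $\ell(x)$ and $\ell(\tilde x)$ lie in $[1/2,1]$, and $\kappa(x_1)=0$. So $w(x)-w(\tilde x)\geq\kappa(\tilde x_1)/3-C\eta$ on $I$.

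For $x\in Q_j$ and $\tilde x_1\geq2/3$, the pair $(x,\tilde x)$ belongs to $I$ exactly when $x_2<\tilde x_2+1/2<x_2+\eta b_j(x)$. These pairs have measure $\frac13\eta h_j^p\int b$, and $\kappa(\tilde x_1)=1/2$ on them. Inserting this in \eqref{convex} yields
\[
K(\varphi')-K(\varphi)\geq\eta h_j^p\Big(\frac19\int b-C'\eta\Big)
\]
with an absolute constant $C'$. We conclude by \eqref{K}.
\end{proof}

\begin{lemma}\label{lem:anti}
Under the assumptions of Lemma \ref{lem:mono}, let the bits be independent and uniform. Apply a procedure to $f_\beta=\psi\circ\ell_\beta$, where $\psi$ is a fixed strictly increasing function. Call a cube visited if the code is run in its interior. Condition on the auxiliary variable and on the visited cubes with their bits. If at least $M\geq16$ cubes of side $h$ are unvisited, then
\[
|\widetilde S_N-S(f_\beta)|>c_0\eta h^p\sqrt M/8
\]
with conditional probability at least $1/2$.
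\end{lemma}

\begin{proof}
We may take $M$ to be an integer. Each output depends at most on the bit of the visited cube. So the conditioning determines $\widetilde S_N$ and leaves the unvisited bits independent and uniform. Fix all bits except those of $M$ unvisited cubes of side $h$.

By Lemma \ref{lem:mono}, the elements of $\{0,1\}^M$ for which $S(f_\beta)=S(\ell_\beta)$ lies in a given half-open interval of length $c_0\eta h^p$ form an antichain. By Sperner's theorem, an antichain has at most $\binom M{\lfloor M/2\rfloor}\leq2^M/\sqrt M$ elements. The interval of radius $c_0\eta h^p\sqrt M/8$ around $\widetilde S_N$ is covered by at most $\sqrt M/4+1$ such intervals. It therefore contains $S(f_\beta)$ with probability at most $1/4+1/\sqrt M\leq1/2$.
\end{proof}

\begin{lemma}\label{lem:dens}
If $b$ is the pyramid $b(x)=(1-2|x|)_+$ and $h_j\leq\eta$ for all $j$, then $\ell_\beta(X)$ has a density bounded by $1+8p$.
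\end{lemma}

\begin{proof}
Consider an interval of length $t\leq\eta$. Outside the cubes with $\beta_j=1$, its preimage has measure at most $t$. A cube with $\beta_j=1$ splits into $2p$ convex pieces. On each piece, $\ell_\beta$ is affine, with a partial derivative of absolute value at least $2\eta/h_j-1\geq\eta/h_j$. So this cube contributes at most $2p\,h_j^pt/\eta$. The cubes that contribute lie in a slab of width $4\eta$ in the direction $x_2$. Their total contribution is thus at most $8pt$.
\end{proof}

\subsection{Sequential designs}

Let $s\leq1$ and take the pyramid for $b$. We describe a construction used for both theorems. Let $h$ be small, put $\delta=h^s$, and let $\delta\leq\eta\leq\eta_0$. For $0\leq i<M_1=\lfloor1/(10\eta)\rfloor$, set $z_i=0.6+3i\eta$ and
\[
B_i=B\cap\{z_i\leq x_2\leq z_i+\eta\},\qquad \Lambda_i=[z_i,z_i+2\eta].
\]
Since $h\leq\eta$, each slab $B_i$ contains at least $c_1\eta h^{-p}$ cubes of side $h$ with disjoint interiors, where $c_1=2^{-p}/3$. We choose
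\[
h^p=c_1/(80N).
\]
There are then at least $1/(20\eta)$ disjoint slabs, with at least $80N\eta$ cubes each.

Select some of the slabs and use only their cubes. Let $\psi$ be continuous and piecewise linear, with $\psi(0)=0$, slope $\delta/\eta$ on the selected intervals $\Lambda_i$, and slope $1$ elsewhere. On a cube of $B_i$, both $\ell$ and $\ell_\beta$ take their values in $\Lambda_i$. Hence
\[
f_\beta=\psi\circ\ell_\beta=\psi\circ\ell+\delta\sum_j\beta_jb_j .
\]
The first term has a bounded Lipschitz constant. The increments of the second are at most $\delta\min(1,2|x-x'|/h)\leq2|x-x'|^s$. So the codes $f_\beta$ are uniformly $s$-H\"older. In this way, bumps of height $\delta$ act on the index like bumps of height $\eta$. The margin condition determines how large $\eta$ can be.

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) For $s\leq1$, take $\eta=\delta^\alpha$ and select all the slabs. The part of an interval of length $a$ lying outside the $\Lambda_i$ has length at least $(a-2\eta)/3$. Therefore $|\psi(z)-\psi(z')|<t\leq1$ implies
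\[
|z-z'|\leq\min(3t+2\eta,\ t\eta/\delta)\leq5t^\alpha .
\]
The last inequality uses the first term for $t\geq\delta$ and the second for $t<\delta$. With Lemma \ref{lem:dens}, this proves \eqref{margin}, so all the $f_\beta$ belong to $\mathcal C(s,\alpha,L)$ for large $L$. There are at least $4N$ cubes, of which at least $N$ are unvisited. By Lemma \ref{lem:anti}, with probability at least $1/2$ the error exceeds
\[
c_0\eta h^p\sqrt N/8=cN^{-1/2-s\alpha/p}.
\]
This holds on average over the bits, hence for at least one code.

For $s>1$ and $\alpha=1$, take for $b$ a smooth function with compact support in $(-1/2,1/2)^p$. Place $2N$ cubes in $B$, with side $h$ of order $N^{-1/p}$, and take $\eta=h^s$ and $f_\beta=\ell_\beta$. These codes have uniformly bounded H\"older norms of order $s$. For large $N$, we have $\partial_2\ell_\beta\geq1/2$. So the output has a density bounded by $2$, and \eqref{margin} holds. Lemma \ref{lem:anti} applies as before.

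(ii) Take the pyramid for $b$, $\eta=\eta_0$ and $f_\beta=\ell_\beta$. Choose infinitely many disjoint boxes in $B$, with volumes $v_l>0$. For $N_l$ large enough, the $l$-th box contains $2N_l$ cubes with disjoint interiors and side $h_l\leq\eta$, where $h_l^p=v_l/(4N_l)$. We choose $N_l\geq16$ increasing and so large that also $a_{N_l}\leq c_0\eta v_l/32$. By Lemmas \ref{lem:dens} and \ref{lem:anti}, for every $l$,
\[
\E\Big[\P\big(|\widetilde S_{N_l}-S(f_\beta)|>a_{N_l}N_l^{-1/2}\ \big|\ \beta\big)\Big]\geq1/2 .
\]
By the reverse Fatou lemma, the upper limit of the conditional probability is at least $1/2$ for some $\beta$.
\end{proof}

\subsection{Fixed designs}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
\emph{Lower bound.} In the construction above, take $\eta=\delta^{\alpha/2}$ and select a single slab $B_i$. We first check \eqref{margin}. Suppose that $|\psi(z)-\psi(z')|<t$. If the interval between $z$ and $z'$ avoids $\Lambda_i$, then $|z-z'|<t$. Otherwise, both points are within distance $t$ of $\Lambda_i$, and $|z-z'|\leq t\eta/\delta$. By Lemma \ref{lem:dens}, the probability in \eqref{margin} is at most
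\[
Ct+C(\eta+t)\min(\eta+t,\ t\eta/\delta).
\]
For $\delta\leq t\leq1$, this is $O(t^\alpha)$ because $\eta^2=\delta^\alpha$. For $t<\delta$, it is $O(t+t\delta^{\alpha-1})=O(t^\alpha)$. So all these codes belong to $\mathcal C(s,\alpha,L)$ for large $L$.

Now choose $i$ uniformly at random. The design is independent of $i$, so the expected number of its points in $B_i$ is at most $20N\eta$. With probability at least $1/2$, this number is at most $40N\eta$, and then at least $40N\eta$ cubes are unvisited. Note that $N\eta\to\infty$. We apply Lemma \ref{lem:anti} given $i$. With probability at least $1/4$, the error exceeds
\[
c_0\eta h^p\sqrt{40N\eta}/8=c'\eta^{3/2}N^{-1/2}=c''N^{-1/2-3s\alpha/(4p)}.
\]
This proves the lower bound.

\emph{Upper bound.} Put $n=\lfloor N/6\rfloor$. Build $g$ by Step 1 with $k=\lfloor n^{1/p}\rfloor-1$, and set $\delta=Lk^{-s}$. Independently, draw independent uniform points $\xi_i$, $x_i$, $x_i'$ of $E$, for $i\leq n$. Let $\widetilde S_N=\Psi(\tilde\theta)$, where
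\[
\tilde\theta=\int H^g+\frac1{n^2}\sum_{i,j=1}^n\Delta(\xi_i,x_j,x_j').
\]
This design is fixed and uses at most $6n$ calls. Given $g$, the mean of $\tilde\theta$ is $\theta$. We have $|\Delta|\leq1$ and
\[
|\Delta(\xi,x,x')|\leq\sum_{v\in\{x,\,x^\uu,\,x'\}}\ind_{\{|f(\xi)-f(v)|\leq2\delta\}}.
\]
Let $\chi(z)=\P(|Z-z|\leq2\delta)$. By \eqref{omcvm}, $\E[\chi(Z)]\leq\omega(3\delta)$ and, for every $z$,
\[
\chi(z)^2\leq\P(|Z-A|\leq4\delta)\leq\omega(3\delta).
\]
Hence $\E[\chi(Z)^2]\leq\omega(3\delta)^{3/2}$. For fixed $g$, the conditional means of $|\Delta|$ given $\xi$, and given $(x,x')$, both have second moment at most $9\E[\chi(Z)^2]$. Also $\int|\Delta|^2\leq3\omega(3\delta)$. By the Hoeffding decomposition \cite{Hoeffding} of the double sum, each coordinate of $\tilde\theta$ has conditional variance at most
\[
\frac{18\,\omega(3\delta)^{3/2}}{n}+\frac{3\,\omega(3\delta)}{n^2}\leq C\big(n^{-1-3s\alpha/(2p)}+n^{-2-s\alpha/p}\big).
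\]
The first term dominates because $s\alpha\leq2p$. Inequality \eqref{ratio} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

When the design can be chosen, the general metric space indices can be estimated with error $o(N^{-1/2})$ under the moment assumption of \cite{GKLM}. Gaussian confidence intervals remain asymptotically exact for indices in $(0,1)$. For the Cram\'er-von-Mises index of an $s$-H\"older code with margin exponent $\alpha$, where $s,\alpha\leq1$, the optimal gain in the exponent is $s\alpha/p$ with a sequential design and three quarters of that with a fixed one.

These gains are asymptotic and decrease with the number of inputs, and we have not optimized the constants. We have not determined the minimax rate for $s>1$ and $\alpha<1$, nor the rate over fixed designs for $s>1$.

\begin{thebibliography}{99}

\bibitem{BCGM}
L.~Bernard, A.~Cohen, A.~Guyader, and F.~Malrieu.
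Recursive estimation of a failure probability for a Lipschitz function.
arXiv:2107.13369, 2021.

\bibitem{CGP}
R.~Chhaibi, F.~Gamboa, and C.~Pellegrini.
A martingale approach to fluctuations of rank estimators in sensitivity analysis.
arXiv:2603.22611, 2026.

\bibitem{CP}
R.~Cranley and T.~N.~L. Patterson.
Randomization of number theoretic methods for multiple integration.
\emph{SIAM J. Numer. Anal.}, 13(6):904--914, 1976.

\bibitem{DBM}
J.~Demange-Chryst, F.~Bachoc, and J.~Morio.
Efficient estimation of multiple expectations with the same sample by adaptive importance sampling and control variates.
arXiv:2212.00568, 2022.

\bibitem{DH}
H.~Dette and F.~Han.
Efficient estimation of measures of functional dependence.
arXiv:2610.25421, 2026.

\bibitem{Erdos}
P.~Erd\H os.
On a lemma of Littlewood and Offord.
\emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{FKL}
J.-C. Fort, T.~Klein, and A.~Lagnoux.
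Global sensitivity analysis and Wasserstein spaces.
arXiv:2007.12378, 2020.

\bibitem{FGM}
R.~Fraiman, F.~Gamboa, and L.~Moreno.
Sensitivity indices for output on a Riemannian manifold.
\emph{Int. J. Uncertain. Quantif.}, 10(4), 2020.

\bibitem{GGKL}
F.~Gamboa, P.~Gremaud, T.~Klein, and A.~Lagnoux.
Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics.
\emph{Bernoulli}, 28(4), 2022.

\bibitem{GKL}
F.~Gamboa, T.~Klein, and A.~Lagnoux.
Sensitivity analysis based on Cram\'er--von Mises distance.
\emph{SIAM/ASA J. Uncertain. Quantif.}, 6(2):522--548, 2018.

\bibitem{GKLM}
F.~Gamboa, T.~Klein, A.~Lagnoux, and L.~Moreno.
Sensitivity analysis in general metric spaces.
arXiv:2002.04465, 2020.

\bibitem{HZ}
Z.~He and L.~Zhu.
Asymptotic normality of extensible grid sampling.
arXiv:1705.03181, 2017.

\bibitem{Hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
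\emph{Ann. Math. Statistics}, 19:293--325, 1948.

\bibitem{Janon}
A.~Janon.
Multifidelity variance reduction for pick-freeze Sobol index estimation.
arXiv:1303.6042, 2013.

\bibitem{JKLNP}
A.~Janon, T.~Klein, A.~Lagnoux, M.~Nodet, and C.~Prieur.
Asymptotic normality and efficiency of two Sobol index estimators.
\emph{ESAIM Probab. Stat.}, 18:342--364, 2014.

\bibitem{Jansen}
M.~J.~W. Jansen.
Analysis of variance designs for model output.
\emph{Comput. Phys. Commun.}, 117:35--43, 1999.

\bibitem{KLRN}
T.~Klein, A.~Lagnoux, P.~Rochet, and T.~M.~N. Nguyen.
Asymptotic efficiency for Sobol' and Cram\'er-von Mises indices under two designs of experiments.
arXiv:2407.15468, 2024.

\bibitem{LPSZ}
R.~Leluc, F.~Portier, J.~Segers, and A.~Zhuman.
Speeding up Monte Carlo integration: control neighbors for optimal convergence.
arXiv:2305.06151, 2023.

\bibitem{LX}
J.~Li and D.~Xiu.
Evaluation of failure probability via surrogate models.
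\emph{J. Comput. Phys.}, 229:8966--8980, 2010.

\bibitem{Novak}
E.~Novak.
\emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}.
Lecture Notes in Mathematics 1349. Springer, 1988.

\bibitem{Owen}
A.~B. Owen.
Monte Carlo variance of scrambled net quadrature.
\emph{SIAM J. Numer. Anal.}, 34(5):1884--1910, 1997.

\bibitem{OZ}
A.~B. Owen and Y.~Zhou.
Safe and effective importance sampling.
\emph{J. Amer. Statist. Assoc.}, 95:135--143, 2000.

\bibitem{PS}
F.~Portier and J.~Segers.
Monte Carlo integration with a growing number of control variates.
\emph{J. Appl. Probab.}, 56(4), 2019. arXiv:1801.01797.

\bibitem{Sobol}
I.~M. Sobol.
Sensitivity estimates for nonlinear mathematical models.
\emph{Math. Modeling Comput. Experiment}, 1(4):407--414, 1993.

\bibitem{VR}
Variance-reduced estimation of global sensitivity indices from a common input-output sample using importance sampling and control variates.
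Preprint, arXiv:2612.24598, 2026.

\end{thebibliography}

\end{document}
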